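# SORBET: One Index That Attains the Exact Tractability Threshold of Vector Set Search

Claude

*Autonomous unpublished manuscript*

## Abstract

In vector set search, the query and each of $N$ stored items are sets of vectors. An item is scored by applying an inner aggregation $\sigma$ and an outer aggregation $A$ to the pairwise similarities. We determine when this problem can be solved without scanning the collection, for every pair of monotone, uniformly continuous aggregations that depend only on the empirical distribution of their inputs.

Each pair has a *critical gap* $\Delta^*(A,\sigma)$, given by an explicit formula. If the best set leads by a constant larger than $\Delta^*$, a polynomial-size index finds it in time logarithmic in $N$ and polynomial in the set sizes, for every similarity obtained from locality-sensitive hashing. Below $\Delta^*$, query time $N^{1-o(1)}$ is necessary for a rescaled cosine similarity, assuming the Orthogonal Vectors Hypothesis. One construction, SORBET (**S**hortlists **O**ver **R**etrieval **B**uckets at the **E**xact **T**hreshold), attains the threshold for all pairs. It never consults the scoring function until the final reranking step.

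## 1 Introduction

Late-interaction models such as ColBERT [16] represent queries and documents by sets of embeddings. Engels, Coleman, Lakshman and Shrivastava [9] abstracted the resulting task as *vector set search*, with a general score $F=A\circ\sigma$. Their algorithm, DESSERT, uses hashing to make each comparison cheap. Its guarantee covers linear $A$ and maximum-like $\sigma$, requires a gap between the best set and the others, and involves scoring all $N$ sets.

This leaves a basic question open. For which scores, and which gaps, can an index avoid the scan? We answer it for a class that includes means, maxima, minima, quantiles, soft maxima and their mixtures, in either position.

### 1.1 Problem Statement

Let $D=\{S_1,\dots,S_N\}$ be a collection of nonempty sets of at most $m$ vectors in $\mathbb R^d$. A query $Q$ is a nonempty set of at most $m_q$ vectors, where $m_q$ is known in advance. The *profile* of $q$ on $S$ and the score of $S$ are

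$$\mathbf s(q,S)=\big(\mathrm{sim}(q,x)\big)_{x\in S},\qquad F(Q,S)=A\Big(\big(\sigma(\mathbf s(q,S))\big)_{q\in Q}\Big).$$

**Definition 1.** In *vector set search with gap $\Delta$*, some $S^*\in D$ is promised to score at least $\Delta$ more than every other set. The task is to return $S^*$ with probability at least $1-\delta$, where $\delta\le 1/3$.

A similarity is *hashable* if $\mathrm{sim}=\varphi\circ\kappa$, where $\kappa(q,x)=\Pr[h(q)=h(x)]$ for a locality-sensitive hash (LSH) family and $\varphi:[0,1]\to[0,1]$ is continuous. We assume that hashes and similarities take $O(d)$ time to evaluate. By SimHash [7], every continuous $[0,1]$-valued function of the cosine is hashable. An example, for unit vectors and a constant $\rho\ge 1$, is the *rescaled cosine*

$$\mathrm{sim}_\rho(q,x)=\min\{1,\max\{0,\rho\langle q,x\rangle\}\}.$$

For a real tuple $\mathbf s$ of length $n$ and $u\in(0,1]$, let $\mathbf s^\uparrow(u)$ be its $\lceil nu\rceil$-th smallest entry. Tuples of any lengths can be compared by

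$$W_1(\mathbf s,\mathbf s')=\int_0^1|\mathbf s^\uparrow-\mathbf s'^\uparrow|,\qquad W_\infty(\mathbf s,\mathbf s')=\sup|\mathbf s^\uparrow-\mathbf s'^\uparrow|.$$

**Definition 2.** An *aggregation* is a polynomial-time computable map $g$ from nonempty tuples over $[0,1]$ to $[0,1]$ such that, for all $t\ge0$,

$$\mathbf s^\uparrow\le \mathbf s'^\uparrow+t\ \text{ everywhere}\quad\Longrightarrow\quad g(\mathbf s)\le g(\mathbf s')+\omega_g(t).$$

Here $\omega_g$ is nondecreasing and $\omega_g(0)=\lim_{t\to0}\omega_g(t)=0$.

Thus $g$ is monotone, tolerates small errors in all entries, and is unchanged by reordering or repeating the whole tuple. It may still react strongly to a few entries, as the maximum does. The next definition measures that reaction.

**Definition 3.** A pair $(a,b)$ with $a\le b$ is a *jump* of $\sigma$ if there are tuples $\mathbf s_i,\mathbf s_i'$ with $W_1(\mathbf s_i,\mathbf s_i')\to0$, $\sigma(\mathbf s_i)\to a$ and $\sigma(\mathbf s_i')\to b$. The jump is *proper* if $a<b$.

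Given jumps $(a_1,b_1),\dots,(a_n,b_n)$ and an integer $\ell\ge1$, write $\mathbf b\,\mathbf a^\ell$ for the tuple $\mathbf b$ followed by $\ell$ copies of $\mathbf a$. We call $(\theta,\theta')=(A(\mathbf b),A(\mathbf b\,\mathbf a^\ell))$ a *gap pair*. The *critical gap* is

$$\Delta^*(A,\sigma)=\sup\{\theta-\theta' : (\theta,\theta')\text{ is a gap pair}\}.$$

Call an index *sublinear* if its build time is $\mathrm{poly}(N,m,m_q,d)$ and its query time is $N^{1-c}\,\mathrm{poly}(m,m_q,d)$ for some constant $c\in(0,1)$. Running times are in expectation throughout.

**Theorem 1.** *Let $A$ and $\sigma$ be any aggregations.*

*(a) Let $\Delta>\Delta^*(A,\sigma)$. For every hashable similarity there is a constant $C$ such that SORBET has build time $O((Nmm_q/\delta)^C d)$ and query time*
$$O\big((mm_q)^C\,d\,\log(N/\delta)\big).$$
*For each query, with probability at least $1-\delta$, it returns a set with score greater than $\max_i F(Q,S_i)-\Delta$. In particular, it solves search with gap $\Delta$.*

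*(b) Let $0<\Delta<\Delta^*(A,\sigma)$, and assume the Orthogonal Vectors Hypothesis. There is a constant $\rho$ such that no sublinear index solves search with gap $\Delta$ for $\mathrm{sim}_\rho$, even when $m,m_q,d=N^{o(1)}$.*

### 1.2 Why is there a threshold?

We show that an index can match a stored set in two respects without looking at it. For *all* query vectors, it can match the bulk of the profile. For a *constant number* of query vectors, it can match the whole profile, including rare entries.

Now suppose that the inner scores of $S^*$ are $\mathbf b$. A set that matches $S^*$ in these two respects can lose a jump at almost every query vector, but keeps a few representative entries of $\mathbf b$. Its score is therefore essentially at least $A(\mathbf b\,\mathbf a^\ell)$ for some $\ell$. Conversely, every jump can be triggered by changing just two stored vectors. This lets us encode subset queries in any attempt to do better.

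The main algorithmic obstacle is the word "all". When $A$ is the minimum, no query vector can be dropped by sampling, and a table indexed by the entire query has size $N^{\Omega(m_q)}$.

**Contributions:**

1. We give an index that returns a shortlist whose length is bounded independently of $N$. Every stored set has a representative on the list, in a sense that does not involve $A$ or $\sigma$ (Theorem 2).
2. We prove that reranking this list is optimal for every pair of aggregations, by turning each gap pair into a hard instance (Theorems 3 and 5).
3. For cosine similarity without rescaling, and outer aggregations such as the mean, we prove that all positive gaps are tractable exactly when $\sigma$ has no proper jump (Theorem 6).

## 2 Related Work

**Vector Set Search:** DESSERT [9] and PLAID [21] use centroid filters to avoid a full scan in practice, without worst-case guarantees for those filters. MUVERA [8] approximates the mean-of-maxima score (MaxSim) by a single inner product in dimension $m^{O(1/\varepsilon^2)}$. Jayaram [14] and Jayaram, Lin, Mirrokni and Woodruff [15] prove lower bounds on this dimension, the latter nearly matching. These results concern one score and one way of reducing it to single vectors.

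**Near-Neighbor Search:** Two corners of Theorem 1(a) follow from classical methods [13, 17]. If both aggregations are averages, each set can be replaced by its mean feature vector. If $A$ is the maximum, each query vector can be handled by its own table lookup. Fagin, Lotem and Naor [10] treat general monotone $A$, but their algorithm can make linearly many accesses in the worst case.

Our net tables borrow the split into clustered and spread-out data from Andoni and Razenshteyn [4]. Sampling a data point that is consistent with the query also appears in the framework of Andoni, Jiang and Weinstein [3]. Our analysis uses perceptron covers [24] and double sampling with a margin [12, 22].

**Hardness and Classification:** The closest lower bound is due to Abboud, Rubinstein and Williams [2], who use a protocol of Aaronson and Wigderson [1] to show that approximate subset queries are hard. This already gives Theorem 1(b) for MaxSim, and our Lemma 5 is their reduction with a standard isolation step. Our contribution on this side is a gadget for every $(A,\sigma)$ that loses nothing against the algorithm.

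The form of Theorem 1 is modeled on Raghavendra's theorem for constraint satisfaction [20]. Bringmann, Cassis, Fischer and Künnemann [5] classify approximability for a different family of polynomial-time problems. Having no proper jump is closely related to Hampel's qualitative robustness [11]. We know of no earlier classification for vector set search.

## 3 Algorithm

SORBET has two parameters: a precision $\eta\in(0,1)$ and a number $r$ of *witnesses*, the query vectors whose profiles are matched in full.

| Notation | Definition | Role |
|---|---|---|
| $L$ | $\lceil 2\eta^{-2}\ln(2Nmm_q/\delta)\rceil$ | number of hashes |
| $\Sigma$ | $\{\pm L^{-1/2}\}^L$ | possible codes |
| $\psi(x)$ | element of $\Sigma$ | code of $x$ |
| $\hat{\mathbf s}(u,S)$ | $(\langle u,\psi(x)\rangle)_{x\in S}$ | estimated collision profile |
| $k$ | $\lceil 48^2\eta^{-4}\rceil$ | size of a summary |
| $\gamma$ | $\eta/\sqrt k$ | accuracy of a net table |

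*Table 1: Notation for the index.*

**Codes:** Draw $L$ independent hashes $h_t$. For each, draw a pairwise independent random sign function $\xi_t$ on the hash values. Set $\psi(x)_t=L^{-1/2}\xi_t(h_t(x))$, so that $\mathbb E\langle\psi(q),\psi(x)\rangle=\kappa(q,x)$.

**Summaries:** A summary of $S$ is a list $\tilde S=(x_1,\dots,x_k)$ of its vectors, with repetition allowed, such that

$$W_1\big(\hat{\mathbf s}(u,S),\hat{\mathbf s}(u,\tilde S)\big)\le\eta\quad\text{for all }u\in\Sigma.$$

We store it as the unit vector $z(S)=k^{-1/2}(\psi(x_1),\dots,\psi(x_k))\in\mathbb R^{kL}$.

**Buckets:** Divide $[-1,1]$ into $\lceil2/\eta\rceil$ bins of length at most $\eta$. For $U=(u_1,\dots,u_r)\in\Sigma^r$, two sets share a *$U$-bucket* if, for each $t$, their tuples $\hat{\mathbf s}(u_t,\cdot)$ have the same number of entries in every bin.

**Net tables:** A net table stores labeled points $Z$ in the unit ball of $\mathbb R^p$. It is queried with a set $V$ of at most $n$ unit vectors.

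Put $\lambda=\gamma/6$, and let $G$ be the part of the lattice $(\lambda/\sqrt p)\mathbb Z^p$ in the unit ball. A *node* is a pair $(c,j)$, with $c\in(\lambda^2/\sqrt p)\mathbb Z^p$ and $j\ge0$ an integer, for which

$$Z(c,j)=\{z\in Z:\|z-c\|^2\le1-j\lambda^2\}$$

is nonempty. Each node stores one of two objects:

- A *cover* is a set $H\subseteq G$ of size $O(n\lambda^{-2}\log(n/\lambda))$ such that every $z\in Z(c,j)$ has $\langle g,z-c\rangle\ge\lambda$ for some $g\in H$.
- A *pool* is a nonempty multiset of points of $Z(c,j)$ such that, for each $g\in G$, at most a $1/(4n)$ fraction of them have $\langle g,z-c\rangle\ge3\lambda$.

To query the table, round each $v\in V$ coordinatewise toward zero to $\tilde v\in G$, set $\tilde V=\{\pm\tilde v:v\in V\}$, and call Visit$(0,0)$.

> **Visit$(c,j)$**
> 1. If $(c,j)$ is not a node, return.
> 2. If it stores a cover $H$, call Visit$(c+\lambda g,j+1)$ for each $g\in H$, and return.
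> 3. Sample $z'$ from its pool until $\langle g,z'-c\rangle<3\lambda$ for all $g\in\tilde V$. Output $z'$.
> 4. Call Visit$(c+\lambda g,j+1)$ for each $g\in\tilde V$.

> **Algorithm 1: Building a SORBET index**
> 1. Compute the codes of all stored vectors and a summary of each $S_i$.
> 2. For each $U\in\Sigma^r$, partition $D$ into $U$-buckets.
> 3. For each nonempty bucket, build a net table on its vectors $z(S_i)$, with $p=kL$ and $n=km_q$.

> **Algorithm 2: Querying a SORBET index**
> 1. Let $V\subset\mathbb R^{kL}$ contain, for each $q\in Q$ and $t\le k$, the vector with $\psi(q)$ in block $t$ and zeros elsewhere.
> 2. For each $(q_1,\dots,q_r)\in Q^r$, query the net table of every nonempty $(\psi(q_1),\dots,\psi(q_r))$-bucket with $V$. Add the sets that label the outputs to a shortlist $\mathcal C$.
> 3. Return a set in $\mathcal C$ of maximum score $F(Q,\cdot)$.

## 4 Theory

We first describe the shortlist, then follow its guarantee through the two aggregations. The runtime and the lower bounds come last. Proofs are in Appendix A.

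### 4.1 The Shortlist

**Lemma 1.** *Every set has a summary.*

**Lemma 2.** *Every node admits a cover or a pool, and a net table can be built in time $\mathrm{poly}(|Z|,n,(2/\gamma)^p)$. A query takes time $p\,(2n/\gamma)^{O(1/\gamma^2)}$ and outputs at most $(2n/\gamma)^{O(1/\gamma^2)}$ points. For every $z\in Z$, some output $z'$ satisfies $|\langle v,z-z'\rangle|\le\gamma$ for all $v\in V$.*

Write $\boldsymbol\kappa(q,S)=(\kappa(q,x))_{x\in S}$.

**Theorem 2.** *For each query $Q$, the following holds with probability at least $1-\delta$. For every $S\in D$ and every $T\subseteq Q$ with $|T|\le r$, there is $S'\in\mathcal C$ such that*

$$W_1\big(\boldsymbol\kappa(q,S),\boldsymbol\kappa(q,S')\big)\le5\eta\ \ \text{for all }q\in Q,$$
$$W_\infty\big(\boldsymbol\kappa(q,S),\boldsymbol\kappa(q,S')\big)\le3\eta\ \ \text{for all }q\in T.$$

### 4.2 Inner Aggregation

The first lemma says that finitely many jumps account for everything a small change in $W_1$ can do to $\sigma$. The second says that two entries suffice to trigger a jump, in tuples of any prescribed length.

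**Lemma 3.** *For every $t>0$ there are $\eta_0>0$ and a finite set $\mathcal J_0$ of jumps with the following property. Each tuple $\mathbf s$ has a type $(a,b)\in\mathcal J_0$ such that $|\sigma(\mathbf s)-b|\le t$, and $\sigma(\mathbf s')\ge a-t$ whenever $W_1(\mathbf s,\mathbf s')\le\eta_0$.*

**Lemma 4.** *For every $t>0$ there is an integer $R$ with the following property. For every jump $(a,b)$ and every $M\ge1$, there are a tuple $\mathbf y$ of length $M$ and numbers $v^-,v^+$, with all values in $\{0,1/R,\dots,1\}$, such that*

$$|\sigma(\mathbf y,v^-,v^-)-a|\le t,\qquad|\sigma(\mathbf y,v^+,v^+)-b|\le t.$$

*For fixed $t$ and $(a,b)$, they can be found in time $\mathrm{poly}(M)$.*

### 4.3 Outer Aggregation

One witness of each type is enough, however large the query is.

**Theorem 3.** *For every $A$, $\sigma$, hashable similarity and $\varepsilon>0$, there are $\eta$ and $r$ such that the following holds on the event of Theorem 2. For every $S\in D$, there are $S'\in\mathcal C$ and a gap pair $(\theta,\theta')$ with*

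$$F(Q,S)\le\theta+\varepsilon,\qquad F(Q,S')\ge\theta'-\varepsilon.$$

*Hence Algorithm 2 has additive error at most $\Delta^*+2\varepsilon$.*

### 4.4 Runtime Analysis

**Theorem 4.** *There is $C=\mathrm{poly}(r,1/\eta)$ such that Algorithm 1 takes time $O((Nmm_q/\delta)^Cd)$, the shortlist has size $O((mm_q)^C)$, and Algorithm 2 takes time $O((mm_q)^Cd\log(N/\delta))$. The implied constants depend on $r$ and $\eta$.*

Theorem 1(a) follows from Theorems 3 and 4 by taking $2\varepsilon<\Delta-\Delta^*$.

### 4.5 Lower Bounds

The *Orthogonal Vectors Hypothesis* (OVH) says that for every $c>0$ there is $C$ such that no randomized $O(n^{2-c})$-time algorithm decides whether two sets of $n$ vectors in $\{0,1\}^{C\log n}$ contain an orthogonal pair, one from each set. It follows from the randomized Strong Exponential Time Hypothesis [23].

A *subset gadget* for $F$ consists of a constant $\beta\in(0,1)$ and, for each $K\ge2$, numbers $\theta_K>\theta_K'$ and maps $B\mapsto S(B)$ and $T\mapsto Q(T)$. The maps take subsets of $[K]$ to vector sets and are computable in time $\mathrm{poly}(K)$. For nonempty $T$ they must satisfy

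$$T\subseteq B\ \Rightarrow\ F(Q(T),S(B))\ge\theta_K,\qquad|T\cap B|\le\beta|T|\ \Rightarrow\ F(Q(T),S(B))\le\theta_K'.$$

**Lemma 5** (after [2]). *Assume OVH, and suppose that $F$ has a subset gadget. No sublinear index finds $S^*$ with probability $2/3$ on all gadget instances in which $S^*$ scores at least $\theta_K$ and every other set scores at most $\theta_K'$. This holds with $m,m_q,d=N^{o(1)}$.*

**Theorem 5.** *Let $(\theta,\theta')$ be a gap pair formed from $n$ jumps, and let $0<2\varepsilon<\theta-\theta'$. For $\mathrm{sim}_\rho$ with $\rho=\sqrt{4n+2}$, the score $F$ has a subset gadget with $\theta_K=\theta-\varepsilon$ and $\theta'_K=\theta'+\varepsilon$.*

Theorem 1(b) follows by choosing the gap pair and $\varepsilon$ so that $\theta-\theta'-2\varepsilon\ge\Delta$.

For common outer aggregations, we can decide whether the threshold is zero without rescaling. Call $A$ *strict* if there is an $\ell$ such that $A(b)>A(b\,a^\ell)$ for all scalars $0\le a<b\le1$. The mean, the minimum and the median are strict.

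**Theorem 6.** *Assume OVH. Let $A$ be strict, and let $\mathrm{sim}(q,x)=\chi(\langle q,x\rangle)$ on unit vectors, where $\chi:[-1,1]\to[0,1]$ is an increasing homeomorphism. Then search with gap $\Delta$ has a sublinear index for every $\Delta>0$ if and only if $\sigma$ has no proper jump.*

This covers $(1+\cos)/2$ and the SimHash collision probability.

## 5 Implementation Details

**Near-Linear Space:** The threshold stays the same if the index must be nearly linear in size.

**Corollary 1.** *Let $\Delta>\Delta^*$ and $\zeta\in(0,1)$, and let $T_F\ge d$ bound the time to compute one score. For some $c>0$, the guarantee of Theorem 1(a) with $\delta=1/3$ holds with build time $O(N^{1+\zeta}md)$ and query time $O(N^{1-c}(mm_q)^\zeta\,T_F)$.*

**Query Weights:** Let $J(\sigma)$ be the largest value of $b-a$ over all jumps. In the proof of Theorem 3, every query vector loses at most $J(\sigma)+2t$ in inner score. The error bound $J(\sigma)+2t$ therefore holds for all the weighted means used in [9], with weights in $[0,1]$ supplied at query time.

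## 6 Examples

Averages of a continuous increasing function, log-mean-exp at a fixed temperature, and the average of a fixed top fraction are uniformly continuous in $W_1$. They have $J=0$. The maximum, minimum and median have $J=1$, because changing one entry of a long $0/1$ tuple can flip their value.

If $A$ is the mean, minimum or median, then $\Delta^*=J(\sigma)$. The upper bound holds because $\omega_A(t)=t$, and the lower bound comes from one jump with $\ell\to\infty$. If $A$ is the maximum, then $A(\mathbf b\,\mathbf a^\ell)=A(\mathbf b)$. Combining these observations gives Table 2.

| Outer $A$ \ Inner $\sigma$ | average, log-mean-exp, top fraction | $\nu\max+(1-\nu)\,\mathrm{mean}$ | max, min, median |
|---|---|---|---|
| max | $0$ | $0$ | $0$ |
| $\mu\,\mathrm{mean}+(1-\mu)\max$ | $0$ | $\mu\nu$ | $\mu$ |
| mean, min, median | $0$ | $\nu$ | $1$ |

*Table 2: Critical gaps, for $\mu,\nu\in[0,1]$.*

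The first column is zero for every $A$. For instance, one can require that *every* query vector be softly matched and still search in time logarithmic in $N$.

Tractability depends on the two aggregations jointly. Take

$$\sigma(\mathbf s)=\max\{\mathrm{mean}\,\mathbf s,\ \tfrac12\max\mathbf s\},\qquad A(\mathbf y)=\tfrac12\max\mathbf y+\mathrm{mean}\,(\mathbf y-\tfrac12)_+.$$

Both $\Delta^*(\mathrm{mean},\sigma)$ and $\Delta^*(A,\max)$ are positive. Yet $\Delta^*(A,\sigma)=0$, because every proper jump of $\sigma$ lies in $[0,\tfrac12]$, where the second term of $A$ vanishes.

## 7 Discussion

The analysis of DESSERT is strongest when $\sigma$ is close to the maximum. For sublinear search the relevant property is different: $\sigma$ must be insensitive to a vanishing fraction of its inputs, except where $A$ can absorb the change.

**Limitations:** The exponents in our index are large, and we make no claim of practical speed. The lower bounds depend on OVH. The threshold is exact over the class of hashable similarities, but a particular similarity may have a smaller one. For the unscaled cosine, Theorem 6 decides only whether it is zero, and only for strict $A$. We do not settle the boundary case $\Delta=\Delta^*$, or aggregations that change under repetition, such as the mean of the top three entries.

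## 8 Conclusion

Under OVH, every pair of aggregations has one gap at which the dependence of query time on the collection size drops from nearly linear to logarithmic. That gap is determined by the jumps of the inner aggregation and their effect on the outer one. A single shortlist construction attains it for every pair.

## A Proofs of Main Results

We identify a tuple with its empirical distribution and use two standard facts about distributions on the line. First, $W_1$ is the $L^1$ distance between distribution functions. Second, $W_1$ and $W_\infty$ are the minima of $\mathbb E|X-X'|$ and $\operatorname{ess\,sup}|X-X'|$ over all couplings.

### A.1 Proof of Lemma 1

Draw $x_1,\dots,x_k$ independently and uniformly from $S$, and put $w=\eta/2$. Adding independent noise uniform on $[0,w]$ moves a distribution by at most $w/2$ in $W_1$. The smoothed distribution function at $\tau$ is the mean of the $(1/w)$-Lipschitz function $f_\tau(s)=\min\{1,\max\{0,(\tau-s)/w\}\}$. Therefore

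$$\sup_{u\in\Sigma}W_1\big(\hat{\mathbf s}(u,S),\hat{\mathbf s}(u,\tilde S)\big)\le w+\int_{-1}^{2}\sup_{u\in\Sigma}\Big|\frac1k\sum_{t}f_\tau(\langle u,\psi(x_t)\rangle)-\mathbb E_{x\in S}f_\tau(\langle u,\psi(x)\rangle)\Big|\,d\tau.$$

We use the contraction inequality [18, Theorem 4.12]. For independent random signs $\epsilon_t$, a bounded set $Y\subset\mathbb R^k$ and a $1$-Lipschitz $f$ with $f(0)=0$, it states that

$$\mathbb E\sup_{y\in Y}\Big|\sum_t\epsilon_tf(y_t)\Big|\le2\,\mathbb E\sup_{y\in Y}\Big|\sum_t\epsilon_ty_t\Big|.$$

Symmetrize, which costs a factor $2$, and apply this to $w(f_\tau-f_\tau(0))$. The expectation of the integrand is at most

$$\frac4{wk}\,\mathbb E\Big\|\sum_t\epsilon_t\psi(x_t)\Big\|\le\frac4{w\sqrt k}.$$

The expected supremum is thus at most $\eta/2+24/(\eta\sqrt k)\le\eta$, so some sample is a summary. ∎

### A.2 Proof of Lemma 2

Expanding the square gives, for $\|g\|\le1$,

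$$\langle g,y\rangle\ge\lambda\quad\Longrightarrow\quad\|y-\lambda g\|^2\le\|y\|^2-\lambda^2.\tag{1}$$

**A cover or a pool exists.** Fix a node. Let $Y=Z(c,j)-c$, which lies in the unit ball, and put $\alpha=1/(8n)$. Consider the linear program that minimizes

$$\max_{g\in G}\ \pi\{y:\langle g,y\rangle\ge3\lambda\}$$

over distributions $\pi$ on $Y$.

If its value is at most $\alpha$, take $\lfloor2|Y|\pi(y)\rfloor$ copies of each point. This multiset has at least $|Y|$ elements, so each $y$ has frequency at most $2\pi(y)$. Since $2\alpha=1/(4n)$, it gives a pool.

Otherwise, duality gives a distribution $\nu$ on $G$ with $\nu\{g:\langle g,y\rangle\ge3\lambda\}>\alpha$ for every $y\in Y$. We round this fractional cover by sampling, in the spirit of [6]. Choose $h=O(n\lambda^{-2}\log(n/\lambda))$ so that

$$\alpha h\ge8,\qquad(4h+1)^{1/\lambda^2}\,2^{-\alpha h/2}\le\tfrac14.$$

Draw $g_1,\dots,g_{2h}$ independently from $\nu$, and define two events:

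- $E_1$: some $y\in Y$ has $\langle g_i,y\rangle<\lambda$ for all $i\le h$.
- $E_2$: some such $y$ also has $\langle g_i,y\rangle\ge3\lambda$ for at least $\alpha h/2$ indices $i>h$.

Condition on a first half for which $E_1$ holds, and fix a corresponding $y$. Chebyshev's inequality and $\alpha h\ge8$ show that $E_2$ then has probability at least $1/2$. So $\Pr[E_1]\le2\Pr[E_2]$.

To bound $\Pr[E_2]$, condition on the unordered pairs $\{g_i,g_{h+i}\}$. What remains is an independent fair swap within each pair. Let $\Omega$ be the set of sums of at most $1/\lambda^2$ vectors $\pm\lambda g_i$. It does not depend on the swaps, and $|\Omega|\le(4h+1)^{1/\lambda^2}$.

Each $y\in Y$ has some $w\in\Omega$ with $|\langle g_i,y-w\rangle|<\lambda$ for all $i$. To find it, start from $w=0$ and add $\pm\lambda g_i$ whenever $\langle\pm g_i,y-w\rangle\ge\lambda$. By (1), this stops within $1/\lambda^2$ steps.

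If $E_2$ holds, then for the corresponding $w$ at least $\alpha h/2$ samples have $\langle g_i,w\rangle>2\lambda$, and all such samples lie in the second half. For a fixed $w$, this has probability at most $2^{-\alpha h/2}$ over the swaps. A union bound gives $\Pr[E_2]\le1/4$. Hence $\{g_1,\dots,g_h\}$ is a cover with probability at least $1/2$. We check it and resample if necessary.

**Build time.** A node has $\|c\|\le2$ and $j\le1/\lambda^2$. Comparing volumes shows that both $|G|$ and the number of nodes are $(2/\gamma)^{O(p)}$. Each node takes time polynomial in $|Z|$, $|G|$ and $h$. We store the nodes in a trie with lookup time $O(p)$.

**Query time.** Since $|\tilde V|\le2n$, each draw from a pool is accepted with probability at least $1/2$. The recursion has branching at most $h$ and depth at most $1/\lambda^2+1$. Each call takes expected time $O(hp)$ and outputs at most one point. This gives the stated bounds.

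**Correctness.** Fix $z\in Z=Z(0,0)$. Among the visited nodes with $z\in Z(c,j)$, take one with the largest $j$. By (1), it cannot store a cover. For the same reason, $\langle g,z-c\rangle<\lambda$ for every $g\in\tilde V$.

The set $\tilde V$ is symmetric, so the point $z'$ output at this node has $|\langle\tilde v,z-z'\rangle|<4\lambda$ for all $v\in V$. Finally, $\|v-\tilde v\|\le\lambda$ and $\|z-z'\|\le2$ give $|\langle v,z-z'\rangle|\le6\lambda=\gamma$. ∎

### A.3 Proof of Theorem 2

Each $\langle\psi(q),\psi(x)\rangle$ is an average of $L$ independent signs with mean $\kappa(q,x)$. By Hoeffding's inequality, it deviates by more than $\eta$ with probability at most $2e^{-L\eta^2/2}\le\delta/(Nmm_q)$. So, with probability at least $1-\delta$,

$$W_\infty\big(\hat{\mathbf s}(\psi(q),S),\boldsymbol\kappa(q,S)\big)\le\eta\quad\text{for all }q\in Q,\ S\in D.\tag{2}$$

Fix $S$ and $T$, and choose $(q_1,\dots,q_r)\in Q^r$ containing every element of $T$. Algorithm 2 queries the $(\psi(q_1),\dots,\psi(q_r))$-bucket of $S$. Lemma 2 supplies $S'\in\mathcal C$ from that bucket with $|\langle v,z(S)-z(S')\rangle|\le\eta/\sqrt k$ for all $v\in V$.

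By the definition of $V$, the tuples $\hat{\mathbf s}(\psi(q),\tilde S)$ and $\hat{\mathbf s}(\psi(q),\tilde S')$ differ by at most $\eta$ in each entry, for every $q\in Q$. Using the summary property twice and (2) twice gives the bound $5\eta$.

For $q\in T$, the tuples $\hat{\mathbf s}(\psi(q),S)$ and $\hat{\mathbf s}(\psi(q),S')$ have equal bin counts, so they are within $\eta$ in $W_\infty$. Using (2) twice gives the bound $3\eta$. ∎

### A.4 Proof of Lemma 3

For $\eta>0$, let $P_\eta$ be the closure of

$$\{(\sigma(\mathbf s'),\sigma(\mathbf s)):W_1(\mathbf s,\mathbf s')\le\eta,\ \sigma(\mathbf s')\le\sigma(\mathbf s)\}.$$

These compact sets are nested, and their intersection is the set of jumps. Cover that intersection by finitely many open $\ell_\infty$-balls of radius $t$ centered at jumps, and let $\mathcal J_0$ be the set of centers. By compactness, the balls cover some $P_{\eta_0}$.

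Given $\mathbf s$, consider the pairs in $\mathcal J_0$ whose second coordinate is within $t$ of $\sigma(\mathbf s)$. There is at least one, because $(\sigma(\mathbf s),\sigma(\mathbf s))\in P_{\eta_0}$. Let the type $(a,b)$ of $\mathbf s$ be one with the smallest first coordinate.

Suppose that $W_1(\mathbf s,\mathbf s')\le\eta_0$. If $\sigma(\mathbf s')>\sigma(\mathbf s)$, then $\sigma(\mathbf s')\ge b-t\ge a-t$. Otherwise, $(\sigma(\mathbf s'),\sigma(\mathbf s))$ is within $t$ of some $(a',b')\in\mathcal J_0$. Minimality gives $a'\ge a$, so $\sigma(\mathbf s')\ge a'-t\ge a-t$. ∎

### A.5 Proof of Lemma 4

Put $t'=t/3$, and choose $R$ with $\omega_\sigma(2/R)\le t'/2$. Since $(a,b)$ is a jump, there are $\mathbf s,\mathbf s'$ with

$$|\sigma(\mathbf s)-a|\le t'/2,\qquad|\sigma(\mathbf s')-b|\le t'/2,\qquad W_1(\mathbf s,\mathbf s')\le\frac1{R(M+1)(M+2)}.$$

For $1\le i\le M$, let $y_i$ be $\mathbf s^\uparrow(\frac i{M+1})$ rounded down to a multiple of $1/R$.

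The function $(\mathbf y,0,0)^\uparrow$ vanishes on $(0,\frac2{M+2}]$ and equals $y_i$ on $(\frac{i+1}{M+2},\frac{i+2}{M+2}]$. As $\frac i{M+1}\le\frac{i+1}{M+2}$, it is everywhere at most $\mathbf s^\uparrow$. Hence $\sigma(\mathbf y,0,0)\le a+t'$.

For $u<u'$, monotonicity of the quantile functions gives

$$(u'-u)\big(\mathbf s'^\uparrow(u)-\mathbf s^\uparrow(u')\big)\le W_1(\mathbf s,\mathbf s').$$

Taking $u=\frac i{M+2}$ and $u'=\frac i{M+1}$ yields $\mathbf s'^\uparrow(\frac i{M+2})\le y_i+2/R$. Thus $\mathbf s'^\uparrow\le(\mathbf y,1,1)^\uparrow+2/R$, and $\sigma(\mathbf y,1,1)\ge b-t'$.

As $v$ runs through $0,1/R,\dots,1$, the value $\sigma(\mathbf y,v,v)$ starts at or below $a+t'$, ends at or above $b-t'$, and increases in steps of at most $t'$. It therefore comes within $t'$ of every point of $[a,b]$, including $a$ and $b$.

To find such a configuration, fix rationals within $t'$ of $a$ and $b$. Try all of the at most $(M+1)^{R+1}$ multisets $\mathbf y$ and all $v^\pm$, and accept when both values are within $2t'$ of these rationals. Some choice is accepted, and every accepted choice has error at most $t$. ∎

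### A.6 Proof of Theorem 3

Choose $t>0$ with $\omega_A(3t)\le\varepsilon$. Take $\eta_0$ and $\mathcal J_0$ from Lemma 3, decreasing $\eta_0$ if necessary so that $\omega_\sigma(\eta_0)\le t$. Set $r=|\mathcal J_0|$.

Let $\omega_\varphi$ be the modulus of continuity of $\varphi$, and apply $\varphi$ to optimal couplings. The $W_\infty$ bound of Theorem 2 becomes $\omega_\varphi(3\eta)$ for the profiles $\mathbf s(q,\cdot)$. By Markov's inequality, the $W_1$ bound becomes $\omega_\varphi(\sqrt{5\eta})+\sqrt{5\eta}$. Choose $\eta$ so that both are at most $\eta_0$.

Fix $S$, write $Q=\{q_1,\dots,q_n\}$, and let $(a_j,b_j)$ be the type of $\mathbf s(q_j,S)$. Lemma 3 gives

$$F(Q,S)\le A(\mathbf b)+\varepsilon.$$

Let $T$ contain one query vector of each type that occurs, so $|T|\le r$. Take $S'$ from Theorem 2. Every $j$ satisfies $\sigma(\mathbf s(q_j,S'))\ge a_j-t$. For $q_j\in T$ we also have

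$$\sigma(\mathbf s(q_j,S'))\ge\sigma(\mathbf s(q_j,S))-t\ge b_j-2t.$$

Define $w_j=b_j$ if $q_j\in T$, and $w_j=a_j$ otherwise. Then $F(Q,S')\ge A(\mathbf w)-\varepsilon$.

It remains to compare $n+1$ copies of $\mathbf w$ with $\mathbf b\,\mathbf a^n$. A type that occurs $n'$ times accounts for $(n+1)n'$ positions in each tuple. In the first tuple, $n+1$ of these positions hold the upper value. In the second, only $n'\le n$ do. All the other positions hold the lower value. By Definition 2, $A(\mathbf w)\ge A(\mathbf b\,\mathbf a^n)$.

So $(A(\mathbf b),A(\mathbf b\,\mathbf a^n))$ is the required gap pair. Applying this to a set $S$ of maximum score gives the error bound. ∎

### A.7 Proofs of Theorem 4 and Corollary 1

A summary can be found by testing at most $m^k$ lists against all $2^L$ codes. There are at most $2^{rL}N$ nonempty buckets. By Lemma 2, each net table takes time $\mathrm{poly}(N,km_q,(2/\gamma)^{kL})$. Substituting the values in Table 1 gives the build time.

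A query spends $O(m_qLd)$ time hashing. It visits at most $m_q^r(m+1)^{r\lceil2/\eta\rceil}$ buckets. Each bucket contributes at most $(2km_q/\gamma)^{O(1/\gamma^2)}$ candidates and takes $O(kL)$ times that much time. Scoring a candidate takes $O(mm_qd)+\mathrm{poly}(m,m_q)$ time. This proves Theorem 4. ∎

For the corollary, take $C\ge1$ from Theorem 1(a), and put $n=\lceil N^{\zeta/(2C)}\rceil$ and $c=\zeta^2/(4C^2)$.

If $(mm_q)^C\le\sqrt n$, split $D$ into $\lceil N/n\rceil$ groups of at most $n$ sets, index each group, and return the best of their answers. Only the group containing an optimal set needs to succeed. The build time is $O(Nn^Cd)=O(N^{1+\zeta}d)$. The query time is $O(Nn^{-1/2}d\log(2N))=O(N^{1-c}d)$.

Otherwise $(mm_q)^\zeta\ge N^c$, and scoring every set meets the stated bound. ∎

### A.8 Proof of Lemma 5

Take an Orthogonal Vectors instance $(\mathcal U,\mathcal V)$ with $n$ vectors on each side. Pad the vectors with zeros and arrange each as an $s\times s$ matrix, where $s=O(\sqrt{\log n})$. Choose a prime $p>2s/\beta$ with $p=O(s)$.

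For a matrix $u$, let $u(\cdot):\mathbb F_p\to\mathbb F_p^s$ be the polynomial map of degree less than $s$ whose value at $i\in[s]$ is row $i$. The polynomial $P_{u,v}(z)=\langle u(z),v(z)\rangle$ has degree at most $2s-2$. Since $p>s$, it vanishes on $[s]$ exactly when $u$ and $v$ are orthogonal.

Let $\Phi$ range over the $p^{s-1}$ polynomials of degree at most $2s-2$ that vanish on $[s]$. In the universe $\mathbb F_p\times\mathbb F_p^s\times\mathbb F_p$, of size $K=p^{s+2}=n^{o(1)}$, define

$$T(u,\Phi)=\{(z,u(z),\Phi(z)):z\in\mathbb F_p\},\qquad B(v)=\{(z,w,\langle w,v(z)\rangle):z\in\mathbb F_p,\ w\in\mathbb F_p^s\}.$$

If $\Phi=P_{u,v}$, then $T(u,\Phi)\subseteq B(v)$. Otherwise the two polynomials agree at no more than $2s-2$ points, so $|T(u,\Phi)\cap B(v)|\le\beta|T(u,\Phi)|$.

Suppose that a sublinear index exists, with query exponent $1-c$ and build time of degree $C_0\ge1$ in $N$. Split $\mathcal V$ into groups of size at most $N=\lceil n^{1/(2C_0)}\rceil$. We isolate a solution by subsampling, as in [19]. For each group and each integer $1\le i\le\log_2N+2$:

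1. Keep each $v$ independently with probability $2^{-i}$, and index the sets $S(B(v))$ of the survivors.
2. Ask every query $Q(T(u,\Phi))$, and test directly whether the returned $v$ is orthogonal to $u$.

Abort any operation that exceeds twenty times its time bound. The procedure never reports a false pair.

Suppose that $u\perp v$, and put $\Phi=P_{u,v}$. Let $w\ge1$ count the vectors $v'$ in the group of $v$ with $P_{u,v'}=\Phi$. For some $i$ we have $x=w2^{-i}\in(\frac14,\frac12]$. Exactly one of these vectors then survives with probability at least $x(1-x)\ge3/16$. In that case the promise holds, and the index returns that vector in time with probability at least $2/3-1/10$. The returned vector is orthogonal to $u$. A constant number of repetitions therefore decides the instance.

The total time is

$$\frac nN\big(N^{C_0}+nN^{1-c}\big)n^{o(1)}\le n^{3/2+o(1)}+n^{2-c/(2C_0)+o(1)}.$$

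The saving in the exponent does not depend on the dimension constant in OVH, which is a contradiction. All set sizes and dimensions are $\mathrm{poly}(K)=N^{o(1)}$. ∎

### A.9 Proof of Theorem 5

Write $\theta=A(\mathbf b)$ and $\theta'=A(\mathbf b\,\mathbf a^\ell)$. Set $\beta=1/(\ell+1)$, and choose $t>0$ with $\omega_A(t)\le\varepsilon$. Apply Lemma 4 to each jump $(a_j,b_j)$ with $M=2K(R+1)$, obtaining $\mathbf y^j$ and $v_j^\pm$.

Some value $v_j$ occurs at least $2K$ times in $\mathbf y^j$. Reorder $(\mathbf y^j,v_j,v_j)$ as a tuple $\mathbf w^j$ whose first $2K$ entries equal $v_j$.

Take orthonormal vectors $e_j$, $e_{j,u}$ and $f_i$, for $j\le n$, $u\le K$ and $i\le M+2$. Given $B\subseteq[K]$, let $v_j(u)=v_j^+$ if $u\in B$, and $v_j(u)=v_j^-$ otherwise. Define

$$q_{j,u}=e_j+e_{j,u},$$

$$x_i=\sum_jw^j_i\,e_j+\mathbf 1[i\le2K]\sum_j\big(v_j(\lceil i/2\rceil)-v_j\big)\,e_{j,\lceil i/2\rceil}+\tau_if_i.$$

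Each sum has squared norm at most $n$, so we can choose $\tau_i>0$ with $\|x_i\|^2=2n+1$. Let $S(B)$ consist of the normalized vectors $x_i$. Let $Q(T)$ consist of the normalized vectors $q_{j,u}$ with $j\le n$ and $u\in T$. Both are computable in time $\mathrm{poly}(K)$.

We have $\langle q_{j,u},x_i\rangle=w^j_i$, except for $i\in\{2u-1,2u\}$, where the inner product is $v_j(u)$. All these values lie in $[0,1]$. Since $\rho=\|q_{j,u}\|\,\|x_i\|$, they are exactly the $\mathrm{sim}_\rho$ similarities of the normalized vectors.

The profile of $q_{j,u}$ is therefore a permutation of $(\mathbf y^j,v_j(u),v_j(u))$. Its inner score is within $t$ of $b_j$ if $u\in B$, and within $t$ of $a_j$ otherwise. Up to an error of $t$ in each entry, the input to $A$ consists of $|T\cap B|$ copies of $\mathbf b$ and $|T\setminus B|$ copies of $\mathbf a$.

If $T\subseteq B$, this gives $F\ge\theta-\varepsilon$. If $|T\cap B|\le|T|/(\ell+1)$, the quantile function of that mixture is at most $(\mathbf b\,\mathbf a^\ell)^\uparrow$, because $\mathbf a\le\mathbf b$ entrywise. Hence $F\le\theta'+\varepsilon$. ∎

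### A.10 Proof of Theorem 6

If $\sigma$ has no proper jump, then $\Delta^*=0$ and Theorem 1(a) applies. Otherwise, fix a jump of height $J=b-a>0$. Unit vectors may be unable to realize the change from $v^-$ to $v^+$ in one step, so we break it into small steps.

**Preparation.** Apply Lemma 4 with $t=J/4$ and a length $M$ chosen below. Clip all values to $[\zeta,1-\zeta]$, where $0<\zeta<1/2$ and $\omega_\sigma(\zeta)\le J/8$, and then apply $\chi^{-1}$. Let $\bar\sigma$ denote $\sigma$ after applying $\chi$ entrywise. We obtain $\mathbf y$ and $v^\pm$ with

$$\bar\sigma(\mathbf y,v^+,v^+)-\bar\sigma(\mathbf y,v^-,v^-)\ge J/4.$$

They take at most $R+1$ distinct values, all in $[-c_0,c_0]$ for a constant $c_0<1$ independent of $M$. Choose a constant $\mu\in(0,1)$ and then an integer $H$ so that

$$\frac{c_0^2}{1-\mu^2}+\Big(\frac2{H\mu}\Big)^2<1.\tag{3}$$

Set $M=2(R+1)K^H$. Some value $v$ occurs at least $2K^H$ times in $\mathbf y$. For some $v'\in\{v^-,v^+\}$,

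$$|\bar\sigma(\mathbf y,v',v')-\bar\sigma(\mathbf y,v,v)|\ge J/8.$$

**Small steps.** Let $\mathbf w^0=(\mathbf y,v,v)$ and $v_i=v+i(v'-v)/H$. Among the positions of $\mathbf w^0$ that hold $v$, choose nested sets $I_0\supset\dots\supset I_H$ with $|I_i|=2K^{H-i}$. Obtain $\mathbf w^i$ from $\mathbf w^{i-1}$ by setting the entries in $I_i$ to $v_i$.

The tuple $\mathbf w^H$ has two entries moved to $v'$, and all its other changes go in the same direction. Monotonicity gives $|\bar\sigma(\mathbf w^H)-\bar\sigma(\mathbf w^0)|\ge J/8$. So for some $i$, the values $\bar\sigma(\mathbf w^{i-1})$ and $\bar\sigma(\mathbf w^i)$ differ by at least $J/(8H)$. Call the smaller one $a_K$ and the larger one $b_K$.

**The gadget.** Split $I_{i-1}$ into $K$ blocks of size $|I_i|$. If $v'>v$, call block $u$ *active* when $u\in B$. If $v'<v$, call it active when $u\notin B$. Using orthonormal vectors $e_0,\dots,e_K,f_1,\dots,f_{M+2}$, set

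$$q_u=\sqrt{1-\mu^2}\,e_0+\mu e_u,$$

$$x_l=\frac{w^{i-1}_l}{\sqrt{1-\mu^2}}\,e_0+\frac{v_i-v_{i-1}}\mu\sum_{u\text{ active}}\mathbf 1[l\in\text{block }u]\,e_u+\tau_lf_l.$$

By (3), we can choose $\tau_l>0$ to make each $x_l$ a unit vector. Put $S(B)=\{x_1,\dots,x_{M+2}\}$ and $Q(T)=\{q_u:u\in T\}$.

The inner products of $q_u$ with $S(B)$ form a permutation of $\mathbf w^i$ if block $u$ is active, and form $\mathbf w^{i-1}$ otherwise. So the inner score of $q_u$ is $b_K$ for $u\in B$, and $a_K$ for $u\notin B$.

Take $\ell$ from the definition of strictness. We have built a subset gadget with $\beta=1/(\ell+1)$, $\theta_K=A(b_K)$ and $\theta'_K=A(b_K\,a_K^\ell)$. The function $(a',b')\mapsto A(b')-A(b'\,a'^\ell)$ is continuous and positive on the compact set

$$\{(a',b')\in[0,1]^2:b'-a'\ge J/(8H)\}.$$

Its minimum $\Delta>0$ does not depend on $K$. By Lemma 5, search with gap $\Delta$ has no sublinear index. ∎
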